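# Mixing rates of quantile GARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile GARCH(1,1) model lets the persistence coefficient depend on the quantile level. This paper asks how much memory the process acquires when persistence approaches one at extreme levels. Suppose that the gap to one vanishes like the $\delta$th power of the tail probability. We show that both the $\alpha$- and $\beta$-mixing coefficients equal $n^{H-1/\delta+o(1)}$, where $H$ is the reciprocal of the tail index, truncated to $[1/2,1]$. Under finite variance their exact order is $n^{1/2-1/\delta}$. If persistence stays away from one, the process is geometrically $\beta$-mixing, which answers a question left open when the model was introduced. The mixing condition assumed for composite quantile regression fails whenever $\delta\ge(\sqrt5-1)/2$, and this constant is sharp. The central limit theorem for its score nevertheless holds for every $\delta<1$.

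## 1 Introduction

Mixing conditions are a standard route to limit theory for conditionally heteroscedastic time series. In the GARCH(1,1) model the volatility is a Markov chain, and geometric $\beta$-mixing holds under mild conditions (Carrasco and Chen, 2002; Francq and Zakoïan, 2006). Building on the quantile autoregression of Koenker and Xiao (2006), Zhu, Tan, Zheng and Li (2023) introduced the quantile GARCH(1,1) model

$$
y_t=\omega(U_t)+\alpha_1(U_t)\sum_{j=1}^{\infty}[\beta_1(U_t)]^{j-1}|y_{t-j}|, \tag{1.1}
$$

where the $U_t$ are i.i.d. uniform on $(0,1)$. Each quantile level $\tau$ discounts the past at its own rate $\beta_1(\tau)$, so the usual Markov chain argument is unavailable. Zhu et al. assume a mixing condition in their theory of composite quantile regression (CQR), and leave its verification open in their Remark 4.1.

The model requires $\beta_1(\tau)<1$ at each level, but allows $\beta_1(\tau)\to1$ as $\tau$ tends to zero or one. Every conditional quantile then discounts the past geometrically, while increasingly extreme quantiles look increasingly far back. How long does such a process remember?

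Existing results do not answer this. Fryzlewicz and Subba Rao (2011) give upper bounds on the mixing coefficients of ARCH($\infty$) processes with deterministic lag weights and a moment of order above one. They use the fact that the conditional laws form a scale family, which fails for (1.1). Doukhan and Neumann (2019) treat GARCH-type recursions of finite order. Doukhan and Wintenberger (2008) and Maillard and Wintenberger (2022) allow infinitely many random coefficients, but obtain weak dependence and moment conditions, which do not imply mixing. It has long been known that mixtures of geometric weights can decay hyperbolically (Granger, 1980; Ding and Granger, 1996). In (1.1), however, only one component of the mixture is drawn at each date, and this affects the rate.

The paper has three results. First, if $\sup_\tau\beta_1(\tau)<1$, the process is geometrically $\beta$-mixing under smoothness conditions and a fractional moment. This covers all simulation designs of Zhu et al. (2023).

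The second is the main result. If $1-\beta_1(\tau)$ vanishes polynomially, we determine the polynomial mixing rate by matching upper and lower bounds, including when the variance or the mean is infinite. We know of no earlier mixing result for (1.1) with nonconstant $\beta_1$.

Third, we characterize exactly when the mixing condition for CQR holds, and prove the central limit theorem (CLT) for the CQR score without it.

Section 2 states the assumptions and identifies the tail index. Section 3 gives the mixing rates, Section 4 treats CQR, and Section 5 concludes. Proofs are in the Appendix. We write $C$ and $c$ for positive constants that may change from line to line, $a\asymp b$ for $cb\le a\le Cb$, and $\|Y\|_p=(E|Y|^p)^{1/p}$ for $p>0$. Dots denote derivatives in $\tau$.

## 2 Quantile GARCH with persistence approaching one

### 2.1 Motivation

The following heuristic explains the rate. Put $v=\min(\tau,1-\tau)$ and suppose $1-\beta_1(\tau)\asymp v^\delta$ with $0<\delta<1$. An observation looks back $n$ periods only if $U_t$ lies within about $n^{-1/\delta}$ of an endpoint. The probability that some observation after time $n$ looks back as far as time zero is therefore of order $n^{1-1/\delta}$.

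Such an observation sees the past only through an average of about $n$ terms. This average has relative fluctuations of order $n^{H-1}$. Here $H=1/2$ under finite variance, and $H=1$ when the mean is infinite and no averaging occurs. The product of the two factors is $n^{H-1/\delta}$.

### 2.2 Assumptions and tail index

The functions $\omega$ and $\alpha_1$ are increasing with $\omega(1/2)=\alpha_1(1/2)=0$, and $0\le\beta_1<1$. Set

$$
X_t=|y_t|,\qquad \phi_{0,t}=|\omega(U_t)|,\qquad \phi_{j,t}=|\alpha_1(U_t)|[\beta_1(U_t)]^{j-1}\quad(j\ge1).
$$

Then $X_t=\phi_{0,t}+\sum_{j\ge1}\phi_{j,t}X_{t-j}$ and $y_t=\operatorname{sgn}(U_t-1/2)X_t$.

**Assumption 1.** For some $s_0\in(0,1]$, $E\phi_{0,t}^{s_0}<\infty$ and $\sum_{j\ge1}E\phi_{j,t}^{s_0}<1$.

**Assumption 2.** The functions $\omega$ and $\alpha_1$ are continuous. For $\tau\ne1/2$, all three coefficient functions are twice continuously differentiable, and

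1. $\dot\omega\asymp\dot\alpha_1$, $\;cv\dot\alpha_1\le1+|\alpha_1|\le Cv\dot\alpha_1\log(1/v)$, and $v(|\ddot\omega|+|\ddot\alpha_1|)\le C\dot\alpha_1$;
2. $\inf\beta_1>0$, $\;(\tau-1/2)\dot\beta_1\ge0$, and $v|\dot\beta_1|+v^2|\ddot\beta_1|\le C(1-\beta_1)$.

**Assumption 3.** There are $\xi_\pm\ge0$ and $\delta_\pm\in[0,1)$ such that, as $v\to0$ in the lower $(-)$ or upper $(+)$ tail,

$$
|\alpha_1|=v^{-\xi_\pm+o(1)},\qquad 1-\beta_1\asymp v^{\delta_\pm}.
$$

In a tail with $\delta_\pm>0$, we also have $v|\dot\beta_1|\ge c(1-\beta_1)$ for small $v$.

Write $\delta=\max(\delta_-,\delta_+)$, so that $\delta=0$ means $\sup\beta_1<1$. No symmetry is imposed.

Assumption 1 is the stationarity condition in Theorem 2.1 of Zhu et al. (2023); their alternative condition for $s>1$ implies it. It gives a unique strictly stationary causal solution with $EX_t^{s_0}<\infty$, namely

$$
X_t=\sum_{r\le t}Z_{t,r}\,\phi_{0,r},\qquad 
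Z_{t,r}=\sum_{k\ge0}\ \sum_{r=t_0<\dots<t_k=t}\ \prod_{i=1}^k\phi_{t_i-t_{i-1},\,t_i}. \tag{2.1}
$$

Here $Z_{r,r}=1$, and $Z_{t,r}$ depends only on $U_{r+1},\dots,U_t$. We always work with this solution and write $Z_n=Z_{n,0}$.

A basic example is

$$
\omega=c_0F^{-1},\qquad\alpha_1=c_1F^{-1},\qquad\beta_1=1-c_2(2v)^\delta, \tag{2.2}
$$

with $c_0,c_1>0$ and $0<c_2<1$. Here $F$ is standard normal ($\xi=0$) or Tukey-lambda with shape parameter $-\xi<0$. Assumptions 2 and 3 hold with $\xi_\pm=\xi$, and Assumption 1 holds for small $c_1$. Taking $\delta=0$ gives the linear GARCH(1,1) model.

**Remark 2.1 (Shape of the persistence function).** For continuous $\beta_1$, the sign condition on $\dot\beta_1$ is forced by the requirement that conditional quantiles do not cross. Suppose $1/2<\tau_1<\tau_2$ and $\beta_1(\tau_1)>\beta_1(\tau_2)$. At some lag $j$, the coefficient of $|y_{t-j}|$ is larger at $\tau_1$ than at $\tau_2$. Under Assumption 2(1), given the earlier past, $|y_{t-j}|$ exceeds any bound with positive probability while the next $j-1$ observations lie in $[-1,1]$. The two quantiles then cross. The lower tail is analogous.

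Define

$$
\kappa=\sup\{p>0:E|y_t|^p<\infty\},\qquad \kappa_Z=\sup\{p>0:\sup\nolimits_nEZ_n^p<\infty\}.
$$

When $\delta>0$, let $g(p)$ be the minimum of $(1-p\xi_\pm)/\delta_\pm$ over the tails with $\delta_\pm>0$. Thus $g(0)=1/\delta$.

**Theorem 2.1.** *Suppose Assumptions 1–3 hold with $\delta>0$.*

*(i) With the maximum taken over both tails,*

$$
\frac1\kappa=\max\Big\{\xi_\pm+\delta_\pm,\ \frac{\xi_\pm}{1-\delta_\pm},\ \frac1{\kappa_Z}\Big\}.
$$

*(ii) For $0<p<\kappa$, we have $g(p)>\max(p,1)$ and $EZ_n^p=n^{-g(p)+o(1)}$.*

*(iii) For $0<h<1/\kappa$, we have $P(\max_{1\le t\le n}X_t\ge n^h)\to1$.*

In particular $\kappa\le1/\delta$, however small $\alpha_1$ may be.

## 3 Mixing rates

Let $\mathcal F_0=\sigma(y_t:t\le0)$. With $B_0$ ranging over $\mathcal F_0$ and $B$ over $\sigma(y_t:t\ge n)$, put

$$
\alpha(n)=\sup_{B_0,B}|P(B_0\cap B)-P(B_0)P(B)|,\qquad \beta(n)=E\sup_B|P(B\mid\mathcal F_0)-P(B)|.
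$$

Recall that $\alpha(n)\le\beta(n)$.

**Theorem 3.1.** *If Assumptions 1–3 hold with $\delta=0$, then $\beta(n)\le C\rho^n$ for some $\rho<1$.*

**Theorem 3.2.** *Suppose Assumptions 1–3 hold with $\delta>0$, and let*

$$
H=\begin{cases}1/2,&\kappa\ge2,\\ 1/\kappa,&1<\kappa<2,\\ 1,&\kappa\le1.\end{cases}
$$

*Then*

$$
\lim_{n\to\infty}\frac{\log\alpha(n)}{\log n}=\lim_{n\to\infty}\frac{\log\beta(n)}{\log n}=H-\frac1\delta .
$$

*If $Ey_t^2<\infty$, then $\alpha(n)\asymp\beta(n)\asymp n^{1/2-1/\delta}$.*

The upper bounds use common innovations up to time $n$ and successive maximal couplings afterwards. Couplings of this kind appear in Neumann (2011) and Doukhan and Neumann (2019). The additional ingredient is a total variation bound that is uniform as $\beta_1(\tau)\to1$ and preserves cancellation between the two pasts. The lower bound compares two ordered pasts and detects their difference through one rare future observation.

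**Corollary 3.1.** *In model (2.2), fix $c_0$, $c_2$, $F$ and $\delta\in(0,1)$. For all sufficiently small $c_1$, Theorem 3.2 holds with $H=\min\{1,\max(1/2,\xi+\delta)\}$.*

**Remark 3.1 (Comparison with autocovariances).** Suppose $\delta>0$, $\xi_\pm=0$ and $Ey_t^2<\infty$. Theorem 2.1(ii) and (C.4) below give $\operatorname{cov}(X_0,X_n)=n^{-1/\delta+o(1)}$. Sums over $(-n,0]$ and $[n,2n)$ then have correlation $n^{1-1/\delta+o(1)}$. A Gaussian sequence with these autocovariances has an $\alpha$-mixing coefficient at least of that order. The quantile GARCH process therefore mixes faster by a factor of at least $n^{1/2-o(1)}$.

## 4 Composite quantile regression

### 4.1 The mixing condition

Assumption 6 of Zhu et al. (2023) requires

$$
\sum_{n\ge1}[\alpha(n)]^{1-2/r}<\infty\quad\text{for some }r>2. \tag{4.1}
$$

**Corollary 4.1.** *Under Assumptions 1–3, condition (4.1) holds if and only if $\delta=0$ or $\delta(1+H)<1$. In particular:*

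*(i) it holds if $\delta<1/2$ or $Ey_t^2<\infty$;*

*(ii) it fails if $\delta\ge(\sqrt5-1)/2$;*

*(iii) for each $\delta<(\sqrt5-1)/2$, it holds in (2.2) with normal $F$ and sufficiently small $c_1$.*

### 4.2 A central limit theorem

Zhu et al. invoke (4.1) to obtain a CLT for the CQR score

$$
w_t\sum_{k=1}^K\nabla q_{t,\tau_k}\,\{\tau_k-I(y_t<q_{t,\tau_k})\},\qquad 
w_t=\Big\{\sum_{j\ge0}\pi_j\max(1,X_{t-1-j}/c_w)\Big\}^{-3}. \tag{4.2}
$$

Here $w_t$ are their self-weights with a fixed threshold $c_w>0$, and $\pi_j=\exp\{-\log^2(j+1)\}$. The working quantiles $q_{t,\tau_k}$ and their parameter gradients $\nabla q_{t,\tau_k}$ are affine functions of $x^t=(X_{t-1-j})_{j\ge0}$ with geometrically decaying coefficients. Under misspecification the score is not a martingale difference.

Call a function of $x$ *Lipschitz* if it is Lipschitz for the norm $|x|_\pi=\sum_j\pi_j|x_j|$.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold. Let $Y_t$ be a finite sum of terms $\Phi(x^t)f(y_t)$ and $\Phi(x^t)I\{y_t<\zeta(x^t)\}$, where $f$ is bounded and measurable, $\Phi$ is bounded and Lipschitz, and $\zeta$ is Lipschitz. Then the autocovariances of $Y_t$ are absolutely summable, and*

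$$
n^{-1/2}\sum_{t=1}^n(Y_t-EY_t)\to_d N\Big(0,\sum_{k\in\mathbb Z}\operatorname{cov}(Y_0,Y_k)\Big).
$$

*This applies to every linear combination of the components of (4.2).*

Thus the CLT for the score remains valid where (4.1) is false.

## 5 Conclusion and discussion

The mixing rate of the quantile GARCH(1,1) process is governed by the speed at which persistence approaches one and by the tail index. The mixing coefficients can be nonsummable even though every conditional quantile discounts the past geometrically.

Three questions remain. Under infinite variance we determine the exponent, but not the slower factors. We work under the sufficient stationarity condition in Assumption 1 and do not treat stationary solutions outside it. Finally, the argument uses the single decay rate available at each level, so the quantile GARCH($p,q$) model needs further work.

# Appendix

Section A fixes notation, Section B proves the theorems and corollaries, and Section C proves four supporting lemmas. Assumptions 1–3 are in force throughout.

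## A Notation

Let $\mathcal G_t=\sigma(U_r:r\le t)$. For a level $\tau$, write

$$
b=\beta_1(\tau),\qquad L=(1-b)^{-1},\qquad A=1+|\alpha_1(\tau)|,\qquad \ell=\log(1/v).
$$

Assumption 2 gives $|\omega|\asymp|\alpha_1|$, $\inf\dot\omega>0$ and $c\le b^L\le e^{-1}$. Since $1/(v\ell)$ is not integrable at zero, $\omega$ and $\alpha_1$ are unbounded in both tails.

Let $\delta>0$, $a>0$, and $k,p\ge0$ with $p\xi_\pm+k\delta_\pm<1$. Substituting $u=nv^{\delta_\pm}$ in each tail with $\delta_\pm>0$ gives

$$
\int_0^1A^pL^kb^{an}\,d\tau=n^{k-g(p)+o(1)},\qquad \int_0^1L^kb^{an}\,d\tau\le Cn^{k-1/\delta}. \tag{A.1}
$$

The other levels contribute exponentially small terms. We also use

$$
\sum_{r=1}^{n-1}r^{-\gamma}(n-r)^{-\gamma}\le Cn^{-\gamma}\qquad(\gamma>1). \tag{A.2}
$$

The quantity $N_p(Y)=(E|Y|^p)^{1/(p\vee1)}$ is subadditive, and multiplicative over independent factors.

A *history* is a nonnegative sequence $x=(x_j)_{j\ge0}$ with $G_x(b)=\sum_jb^jx_j<\infty$ for all $b<1$. It determines the quantile function

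$$
Q_x(\tau)=\omega(\tau)+\alpha_1(\tau)G_x(\beta_1(\tau)),
$$

an increasing bijection from $(0,1)$ onto $\mathbb R$. Let $d(x,x')$ be the total variation distance between the laws with quantile functions $Q_x$ and $Q_{x'}$. For a power series $G$, put $[G]_b=|G(b)|+(1-b)|G'(b)|$. Since $\inf\beta_1>0$,

$$
[b^kG]_b\le Cb^{k/2}[G]_b\qquad(k\ge0). \tag{A.3}
$$

Let $X^*$ be the solution obtained by replacing the innovations on a fixed set of dates by independent copies, and put $D_t=X_t-X_t^*$. Unless stated otherwise, that set is $\{t\le0\}$. Define

$$
G_0(b)=\sum_{j\ge0}b^jD_{-j},\qquad V_n(b)=b^{n/2}[G_0]_b+\sum_{r=1}^{n-1}b^{(n-r)/2}|D_r|.
$$

Fix a small $v_0$, and let $\mathcal T_0$ consist of the levels with $v\le v_0$ in the tails where $\delta_\pm>0$. Off $\mathcal T_0$, $L$ is bounded. A nonnegative random function $R(\tau)$ is called *mild* if, for all $q\ge1$ and $\epsilon>0$,

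$$
\|R(\tau)\|_q\le CL^\epsilon\ \text{ on }\mathcal T_0,\qquad \|R(\tau)\|_q\le C\ell^2\ \text{ off }\mathcal T_0,
$$

and if this also holds with $\epsilon=0$ when $EX_t<\infty$. The constants will never depend on $t$ or $n$. For $\delta>0$ and $0\le k<1/\delta$, (A.1) gives

$$
\int_0^1\|R\|_q\,\ell L^kb^{an}\,d\tau\le n^{k-1/\delta+o(1)}, \tag{A.4}
$$

and, when $EX_t<\infty$,

$$
\int_0^1\|R\|_q\,L^kb^{an}\,d\tau\le Cn^{k-1/\delta}. \tag{A.5}
$$

We use two published results.

* **von Bahr and Esseen (1965).** For martingale differences $e_i$ and $1\le p\le2$, $E|\sum_ie_i|^p\le2\sum_iE|e_i|^p$.
* **Hannan (1973)**; see also Wu (2005). Let $Y_t$ be a fixed square integrable function of $(U_t,U_{t-1},\dots)$, and let $\mathcal P_0=E(\cdot\mid\mathcal G_0)-E(\cdot\mid\mathcal G_{-1})$. If $\sum_{n\ge0}\|\mathcal P_0Y_n\|_2<\infty$, then the autocovariances are absolutely summable and the CLT holds with variance equal to their sum.

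## B Technical proofs

### B.1 Proof of Theorem 2.1

Denote the right side of (i) by $1/\kappa_*$. Then $p<\kappa_*$ if and only if $p<\kappa_Z$ and $p\xi_\pm+(p\vee1)\delta_\pm<1$. For such $p$, we have $\gamma(p):=g(p)/(p\vee1)>1$ and $N_p(\phi_{0,t})<\infty$. By (A.1), $N_p(\phi_{j,t})=j^{-\gamma(p)+o(1)}$.

*Step 1: if $p<\kappa_*$ and $z_n=N_p(Z_n)$ is summable, then $z_n=n^{-\gamma(p)+o(1)}$.*

The lower bound follows from $Z_n\ge\phi_{n,n}$. For the upper bound we use the decomposition of Derrida et al. (2009, Section 2.1). Split each chain in (2.1) at the step that first reaches or passes $m$. For $n\ge m$,

$$
Z_n=\sum_{0\le i<m\le t\le n}Z_{n,t}\,\phi_{t-i,t}\,Z_i,
$$

and the three factors are independent. Hence

$$
z_n\le\sum_{t=m}^nk_tz_{n-t},\qquad k_t=\sum_{i<m}z_iN_p(\phi_{t-i,t}).
$$

Fix $1<\gamma<\gamma(p)$. The sum $\sum_{t\ge m}k_t$ is bounded by a tail of the convolution of two summable sequences, so we can fix $m$ with $\sum_{t\ge m}k_t\le2^{-\gamma-1}$. For this $m$, $k_t\le Ct^{-\gamma}$. Splitting at $t=n/2$ gives

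$$
n^\gamma z_n\le\tfrac12\max_{i<n}i^\gamma z_i+C.
$$

Thus $n^\gamma z_n$ is bounded.

*Step 2: the conclusion of Step 1 holds for every $p<\kappa_*$.*

We have $\sum_jE\phi_{j,t}^s=\int_0^1|\alpha_1|^s(1-b^s)^{-1}d\tau$, with $(1-b^s)^{-1}\asymp L$. Finiteness at $s_0$ forces $s_0\xi_\pm+\delta_\pm\le1$. Whenever $s\le1$ and this sum is below one, subadditivity gives $\sum_nEZ_n^s<\infty$. Therefore $s_0\le\kappa_*$. By dominated convergence the sum is also below one for some $s<s_0$, and Step 1 applies to that $s$.

On $(0,\kappa_*)$, the function $\psi(p)=\limsup_n\log EZ_n^p/\log n$ is convex and takes values in $[-g(p),0]$. It is therefore continuous. By Step 1,

$$
\{p:\psi(p)<-(p\vee1)\}=\{p:\psi(p)=-g(p)\}.
$$

This set is nonempty, open and closed in $(0,\kappa_*)$, so it is the whole interval. This proves (ii) for $p<\kappa_*$. By (2.1), $N_p(X_t)<\infty$ for these $p$, so $\kappa\ge\kappa_*$.

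*Step 3: assertion (iii) holds for $0<h<1/\kappa_*$.*

First let $h<1/\kappa_Z$, and choose $p\in(\kappa_Z,1/h)$. There are $m$ and $z>1$ with $P(Z_m\ge z)\ge z^{-p}$, since otherwise the moments of $Z_n$ of every order below $p$ would be bounded. The variable $Z_{km}$ dominates a product of $k$ independent copies of $Z_m$. Taking $k=\lceil h\log n/\log z\rceil$ gives

$$
P(Z_{km}\phi_{0,0}\ge n^h)\ge cn^{-hp}.
$$

There are at least $cn/\log n$ independent translates of this event in $[1,n]$. Since $hp<1$, assertion (iii) follows for this $h$.

Next call $h>0$ *attainable* if $P(\sum_{t=1}^nX_t\ge n^h)\to1$. Every $h<1$ is attainable because $X_t\ge\phi_{0,t}$. The supremum $h_*$ of attainable values is finite because $EX_t^{s_0}<\infty$.

Fix a tail and $\epsilon\in(0,1)$. Let $\sigma$ be the last $t\le n$ at which $U_t$ lies within $n^{\epsilon-1}$ of that endpoint. Then $P(\sigma\ge1)\to1$, and $(U_{\sigma-j})_{j\ge1}$ is i.i.d. uniform. For $m=\lceil n^{(1-\epsilon)\delta_\pm}\rceil$ we have $\beta_1(U_\sigma)^m\ge c$. If $h$ is attainable, then with probability tending to one,

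$$
X_\sigma\ge c|\alpha_1(U_\sigma)|\Big(1+\sum_{j=1}^mX_{\sigma-j}\Big)\ge n^{(1-\epsilon)(\xi_\pm+\delta_\pm h)-o(1)}.
$$

Thus (iii) holds for every exponent below $\xi_\pm+\delta_\pm h_*$. Such exponents are attainable, so $h_*\ge\xi_\pm+\delta_\pm h_*$. Together with $h_*\ge1$, this gives

$$
\xi_\pm+\delta_\pm h_*\ge\max\{\xi_\pm+\delta_\pm,\ \xi_\pm/(1-\delta_\pm)\},
$$

which completes Step 3.

Finally, $EX_t^p<\infty$ implies $P(\max_{1\le t\le n}X_t\ge n^h)\le Cn^{1-hp}$. By Step 3, $p\le\kappa_*$. Hence $\kappa=\kappa_*$. ∎

### B.2 Proof of Theorem 3.1

Since $\sup\beta_1<1$, the moments $E\phi_{j,t}^{s_0}$ decay geometrically. By Assumption 1 there is $\varrho<1$ with $\sum_j\varrho^{-j}E\phi_{j,t}^{s_0}\le1$. For $r\ge1$ we have $D_r=\sum_j\phi_{j,r}D_{r-j}$ and $Z_r=\sum_{j\le r}\phi_{j,r}Z_{r-j}$. Induction gives

$$
E|D_r|^{s_0}\le C\varrho^r,\qquad EZ_r^{s_0}\le\varrho^r. \tag{B.1}
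$$

Also $E[G_0]_b^{s_0}$ is bounded in $\tau$. Thus $EV_n(b)^{s_0}$ decays geometrically, uniformly in $\tau$. Lemma C.2 with $s=s_0/2$ and the Cauchy–Schwarz inequality give

$$
\beta(n)\le C\int_0^1\ell^3\{EV_n(b)^{s_0}\}^{1/2}d\tau\le C\rho^n.\qquad∎
$$

### B.3 Proof of Theorem 3.2

*Step 1: $\beta(n)\le n^{1-1/\delta+o(1)}$.*

Let $\epsilon>0$ satisfy $1/\delta-2\epsilon>1$. Choose $q$ large and $s$ small so that, with $q'=q/(q-1)$,

$$
sq'<s_0,\qquad s/s_0<\epsilon,\qquad g(sq')/q'>1/\delta-\epsilon.
$$

Lemma C.3 with $p=s_0$ gives

$$
\|V_n(b)^s\|_{q'}\le Cb^{sn/2}L^\epsilon+C\sum_{r=1}^{n-1}b^{s(n-r)/2}r^{2\epsilon-1/\delta}.
$$

By Lemma C.2, Hölder's inequality, (A.4) and (A.2),

$$
\beta(n)\le Cn^{1+2\epsilon-1/\delta}+C\sum_{r=1}^{n-1}(n-r)^{1+2\epsilon-1/\delta}r^{2\epsilon-1/\delta}\le Cn^{1+2\epsilon-1/\delta}.
$$

*Step 2: if $1<p\le2$ and $EX_t^p<\infty$, then $\beta(n)\le Cn^{1/p-1/\delta}$.*

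Apply Lemma C.2 with exponent one. Write $V_n=V'+V''$, where $V''$ collects the terms with $r>n/2$.

Fix $p_1\in(1,p)$. Lemma C.3 and $g(p_1)>p_1$ give $\sum_{r=1}^n\|D_r\|_{p_1}\le Cn^{1/p}$. Hence $\|V'\|_{p_1}\le Cb^{n/4}(L^{1/p}+n^{1/p})$. By Hölder's inequality and (A.5),

$$
E\int_0^1RV'\,d\tau\le Cn^{1/p-1/\delta}.
$$

For $V''$, take $\delta<s<s_1<1$ and use $1\wedge z\le z^s$. Subadditivity, Hölder's inequality, (A.5) and Lemma C.3 give

$$
\begin{aligned}
E\Big[1\wedge\int_0^1RV''d\tau\Big]
&\le\sum_{n/2<r<n}E\Big[|D_r|^s\Big(\int_0^1Rb^{(n-r)/2}d\tau\Big)^s\Big]\\
&\le C\sum_{n/2<r<n}\|D_r\|_{s_1}^s(n-r)^{-s/\delta}
\le n^{s/p-sg(s_1)/s_1+o(1)}.
\end{aligned}
$$

As $s,s_1\downarrow\delta$, the exponent tends to $\delta/p-g(\delta)$. Theorem 2.1(i) gives $\xi_\pm\le1/p-\delta_\pm$. In each tail with $\delta_\pm>0$, therefore,

$$
\frac{1-\delta\xi_\pm}{\delta_\pm}\ge\frac{1-\delta/p}{\delta_\pm}+\delta\ge\frac1\delta-\frac1p+\delta.
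$$

It follows that $\delta/p-g(\delta)\le1/p-1/\delta-\delta(1-1/p)$. For $s$ and $s_1$ close to $\delta$, the contribution of $V''$ is thus $o(n^{1/p-1/\delta})$.

*Step 3: lower bounds.*

Let $J=(5/8,3/4)$. Moving an innovation from $u\in J$ to $u+1/4$ raises both $\omega$ and $\alpha_1$ by at least a positive constant, and does not lower $\beta_1$. Suppose $U^{(1)}$ is obtained from $U^{(0)}$ by such moves. By (2.1), the solutions satisfy $X^{(1)}\ge X^{(0)}$. At every moved date,

$$
X_t^{(1)}-X_t^{(0)}\ge c(1+X_{t-1}^{(0)}). \tag{B.2}
$$

We construct two pairs for Lemma C.4.

For the first, take $U^{(0)}=U$, and move each $U_t\in J$ with $-n<t\le0$ independently with probability $n^{-1/2}$. The density of $U^{(1)}$ is

$$
\prod_{-n<t\le0}\big[1+n^{-1/2}\{I(U_t\in J+\tfrac14)-I(U_t\in J)\}\big].
$$

Its second moment is $\{1+1/(4n)\}^n<8$. With probability tending to one, at least $\sqrt n/16$ innovations are moved. By (B.2), Lemma C.4 applies with $z=c\sqrt n$.

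For the second, fix $0<h<1/\kappa$, and let $\sigma$ be the first $t\in[-n,-1]$ with $X_t\ge n^h$. It exists with probability tending to one by Theorem 2.1(iii). When it exists, replace $U_{\sigma+1}$ by an independent uniform variable $U'$ on $J$ in $U^{(0)}$, and by $U'+1/4$ in $U^{(1)}$. Change nothing else. Since $\sigma$ is a stopping time, both densities are at most $8$. By (B.2), Lemma C.4 applies with $z=cn^h$.

For every $p\le1$ with $p<\kappa$, and every $0<h<1/\kappa$, we conclude that

$$
\alpha(n)\ge c\,n^{1-1/\delta-1/p}\max(n^{1/2},n^h). \tag{B.3}
$$

If $\kappa>1$, take $p=1$ in (B.3), let $h\uparrow1/\kappa$, and compare with Step 2. If $\kappa\le1$, let $p\uparrow\kappa$ and $h\uparrow1/\kappa$, and compare with Step 1. Under finite variance, Step 2 with $p=2$ matches the bound $\alpha(n)\ge cn^{1/2-1/\delta}$ from (B.3). ∎

### B.4 Proofs of Corollaries 3.1 and 4.1

*Proof of Corollary 3.1.* Theorem 2.1 gives $\kappa\le1/(\xi+\delta)$, which settles the case $\xi+\delta\ge1$. Otherwise it suffices to show that $\kappa\ge\bar p:=\min\{2,1/(\xi+\delta)\}$.

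Since $\bar p\xi+\delta<1$, we have $\sum_{j\ge1}E\phi_{j,t}^p\le Cc_1^p$ uniformly in $p\in[1,\bar p]$. Let $S_t=\sum_{j\ge1}\phi_{j,t}$, take $c_1$ so small that $ES_t\le1/2$, and put $\mu=E\phi_{0,t}/(1-ES_t)$. Run the recursion from $\tilde X_t=\mu$ for $t\le0$:

$$
\tilde X_t=\phi_{0,t}+\mu S_t+\sum_{j=1}^{t-1}\phi_{j,t}(\tilde X_{t-j}-\mu).
$$

Then $\tilde X_t-\mu=\sum_{j=0}^{t-1}(EZ_j)\tilde e_{t-j}$, where $\tilde e_t=\tilde X_t-E(\tilde X_t\mid\mathcal G_{t-1})$ and $\sum_jEZ_j\le2$. Conditioning on $U_t$ and applying the von Bahr–Esseen inequality gives

$$
\|\tilde X_t\|_p\le\|\phi_{0,t}+\mu S_t\|_p+Cc_1\max_{1\le r<t}\|\tilde X_r\|_p,
$$

with $C$ independent of $p\in[1,\bar p)$. The first term is finite because $p(\xi+\delta)<1$. For $Cc_1<1$, the norms $\|\tilde X_t\|_p$ are therefore bounded. Since $\tilde X_t\ge\sum_{r=1}^tZ_{t,r}\phi_{0,r}$, monotone convergence gives $EX_0^p<\infty$. ∎

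*Proof of Corollary 4.1.* The criterion follows from Theorems 3.1 and 3.2. For (i), use $H\le1$, and note that finite variance gives $H=1/2$ and $\delta\le1/\kappa\le1/2$. For (ii), $1/\kappa\ge\delta$ gives $H\ge\delta$, so $\delta(1+H)\ge\delta(1+\delta)\ge1$. For (iii) with $\delta>0$, Corollary 3.1 gives $H=\max(1/2,\delta)$. ∎

### B.5 Proof of Theorem 4.1

We verify Hannan's condition. In this proof, $X^*$ and $Y^*$ are obtained by replacing only $U_0$ by a copy $U_0^*$. Then $\mathcal P_0Y_n=E(Y_n-Y_n^*\mid\mathcal G_0)$. Also $D_r=0$ for $r<0$, and $D_r=Z_rD_0$ for $r\ge0$.

All conditional densities are bounded by $1/\inf\dot\omega$. For $n\ge1$ and $s\in(0,1]$, Lemma C.1 and (A.3) therefore give

$$
|E(Y_n-Y_n^*\mid\mathcal G_{n-1},U_0^*)|
\le Cd(x^n,x^{*n})+C(1\wedge|x^n-x^{*n}|_\pi)
\le C|D_0|^s\sum_{r=0}^{n-1}Z_r^s\Lambda_{n,r},
$$

where $\Lambda_{n,r}=\pi_{n-1-r}^s+\int_0^1R\,\ell\,b^{s(n-r)/2}d\tau$ and $R$ is mild.

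Take $s\le s_0/4$, $q\ge4$ and $q'=q/(q-1)$. Since $Z_r$ is independent of $(\mathcal G_0,U_0^*)$, the conditional Hölder inequality followed by the Cauchy–Schwarz inequality yields

$$
\|\mathcal P_0Y_n\|_2\le C\,\big\||D_0|^s\big\|_4\sum_{r=0}^{n-1}\|Z_r^s\|_{q'}\|\Lambda_{n,r}\|_q.
$$

If $\delta>0$, choose $s$ small and $q$ large so that $g(sq')/q'>1$. By Theorem 2.1(ii) and (A.4), the sum is bounded by a convolution of two summable sequences. If $\delta=0$, both sequences are geometric, by (B.1) and $\sup\beta_1<1$. Hannan's condition follows.

For (4.2), write $w_t=M(x^t)^{-3}$, where $M\ge1$ is Lipschitz. An affine function $\zeta$ with geometrically decaying coefficients is Lipschitz and satisfies $|\zeta|\le CM$. Hence $\zeta/M^3$ is bounded and Lipschitz. ∎

## C Lemmas for Theorems 3.1, 3.2 and 4.1

Lemma C.1 compares one-step conditional laws, and Lemma C.2 turns this into a bound on $\beta(n)$. Lemma C.3 controls the effect of replacing the past. Lemma C.4 gives the lower bound.

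**Lemma C.1.** *Let $X^*$ be obtained by replacing any fixed set of innovations. Let $x$ and $x'$ be histories whose $j$th entries belong to $\{X_{t-1-j},X^*_{t-1-j}\}$. There is a mild $R$ such that, for every $s\in(0,1]$,*

$$
d(x,x')\le C_s\int_0^1R\,\ell^{1-s}\big([G_x-G_{x'}]_b/L\big)^s\,d\tau.
$$

**Lemma C.2.** *For every $s\in(0,1]$ and $n\ge1$, there is a mild $R$ such that*

$$
\beta(n)\le C_sE\Big[1\wedge\int_0^1R\,(\ell L)^{1-s}V_n(b)^s\,d\tau\Big].
$$

**Lemma C.3.** *Suppose $\delta>0$, $0<p\le2$ and $EX_t^p<\infty$. Then $\|[G_0]_b\|_p\le CL^{1/p}$. For $0<s<p$, we have $E|D_r|^s\le r^{s/p-g(s)+o(1)}$ as $r\to\infty$.*

**Lemma C.4.** *Suppose $\delta>0$, $0<p\le1$ and $p<\kappa$. Let $(U_t^{(0)})_{t\le0}$ and $(U_t^{(1)})_{t\le0}$ be coupled sequences with densities $\lambda_0,\lambda_1$ relative to the i.i.d. uniform law, each having second moment at most $8$ under that law. Suppose the corresponding solutions satisfy $X_t^{(1)}\ge X_t^{(0)}$ for all $t\le0$, and*

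$$
P\Big(\sum_{-n<t\le0}(X_t^{(1)}-X_t^{(0)})\ge z\Big)\ge\frac12.
$$

*Then $\alpha(n)\ge cz\,n^{1-1/\delta-1/p}$ for $n\ge n_0$, where $c$ and $n_0$ depend only on $p$ and the model.*

### Proof of Lemma C.1

For $\theta\in[0,1]$, put $x^\theta=\theta x+(1-\theta)x'$, $G=G_{x^\theta}$, $Q=Q_{x^\theta}$ and $\Delta=Q_x-Q_{x'}$. Let $F_\theta=Q^{-1}$, with density $f_\theta$. Away from zero, implicit differentiation gives

$$
\partial_\theta F_\theta=-(\Delta/\dot Q)\circ F_\theta,\qquad 
\partial_\theta f_\theta=-f_\theta\cdot\{\partial_\tau(\Delta/\dot Q)\}\circ F_\theta.
$$

Therefore

$$
d(x,x')\le\int_0^1\!\!\int_0^1\Xi\,d\tau\,d\theta,\qquad 
\Xi=W\,\frac{|\Delta|+v|\dot\Delta|}{v\dot Q},\qquad W=1+\frac{v|\ddot Q|}{\dot Q}. \tag{C.1}
$$

All three terms in $\dot Q=\dot\omega+\dot\alpha_1G+\alpha_1\dot\beta_1G'$ are nonnegative. Set $\Gamma=v\dot Q/(AL)$ and $\bar\theta=\min(\theta,1-\theta)$. Assumption 2 gives $|\Delta|+v|\dot\Delta|\le CA[G_x-G_{x'}]_b$, so

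$$
\Xi\le CW\Gamma^{-1}[G_x-G_{x'}]_b/L.
$$

We also have $|\Delta|\le|Q|/\bar\theta$, $|\dot\Delta|\le\dot Q/\bar\theta$ and $|Q|\le C\ell v\dot Q$. Hence $\Xi\le CW\ell/\bar\theta$. Multiply the $s$th power of the first bound by the $(1-s)$th power of the second. Since $\bar\theta^{\,s-1}$ is integrable, the asserted inequality follows with

$$
R=\sup_\theta W(1+\Gamma^{-1}).
$$

It remains to show that $R$ is mild. Define

$$
m_k=\frac1L\sum_{j\ge0}(j/L)^kb^jx_j^\theta,\qquad 
\bar m=\frac1L\sum_{j\ge0}b^{j/2}(X_{t-1-j}+X^*_{t-1-j}).
$$

Then $G=Lm_0$, $G'\asymp L^2m_1$ and $G''\le CL^3m_2$. Differentiating $Q$ and using Assumptions 2 and 3 gives

$$
W\le C+C\,\frac{m_1+m_2}{\Gamma},\qquad \Gamma\ge c\,\frac{L^{-1}+m_0}{\ell},\qquad \Gamma\ge cm_1\ \text{ on }\mathcal T_0. \tag{C.2}
$$

Since $(j/L)^kb^{j/2}\le C_k$, we have $m_k\le C_k\bar m$ for every real $k\ge0$. For $i\le k$ and $\eta\in(0,1)$, Hölder's inequality yields

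$$
m_k\le m_i^{1-\eta}\,m_{i+(k-i)/\eta}^{\eta}\le Cm_i^{1-\eta}\bar m^\eta. \tag{C.3}
$$

Use $i=1$ on $\mathcal T_0$. Off $\mathcal T_0$, use $i=0$ and $\Gamma^{-1}\le C\ell$. This gives

$$
R\le C(1+\bar m^\eta)\sup_\theta(1+\Gamma^{-1})^2\ \text{ on }\mathcal T_0,\qquad 
R\le C\ell^2(1+\bar m^\eta)\ \text{ off }\mathcal T_0.
$$

The entries $x_j^\theta$ dominate the independent variables $\min\{|\omega(U_{t-1-j})|,|\omega(U^*_{t-1-j})|\}$, each of which exceeds one with probability at least $c$. Apply Hoeffding's inequality to these indicators for $L\le j\le2L$. It shows that $\inf_\theta m_1\ge c$ outside an event of probability at most $e^{-cL}$. On $\mathcal T_0$, (C.2) also gives the deterministic bound $\Gamma^{-1}\le C\ell L\le CL^2$. Hence every moment of $\sup_\theta\Gamma^{-1}$ is bounded uniformly on $\mathcal T_0$.

Finally, $E\bar m^{s_0}\le CL$, so $\|\bar m^\eta\|_{2q}\le CL^{\eta/s_0}$ when $2q\eta\le s_0$. If $EX_t<\infty$, then $E\bar m\le C$ and this norm is bounded. Taking $\eta$ small proves that $R$ is mild. ∎

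### Proof of Lemma C.2

Let $P^x$ be the law of the sequence generated by (1.1) from history $x$. Given $\mathcal G_0$, the law of $(y_t)_{t\ge n}$ is $E(P^{x^n}\mid\mathcal G_0)$. Its unconditional law is $E(P^{x^{*n}}\mid\mathcal G_0)$, since $x^{*n}$ is independent of $\mathcal G_0$. Thus $\beta(n)$ is at most the expected total variation distance between $P^{x^n}$ and $P^{x^{*n}}$.

Couple the two continuations maximally, one step at a time, for as long as they agree. We may identify the first with $(y_t)_{t\ge n}$. If they agree on $[n,t)$, the second has history $\hat x^t$, obtained from $x^t$ by replacing $X_r$ with $X_r^*$ for $r<n$. They then disagree at $t$ with conditional probability $d_t=d(x^t,\hat x^t)$.

The sum $T_t=d_n+\dots+d_t$ is determined before time $t$. Hence

$$
\beta(n)\le P(T_\infty>1)+E\sum_{t\ge n}d_tI(T_t\le1)\le2E(1\wedge T_\infty).
$$

Moreover,

$$
G_{x^t}(b)-G_{\hat x^t}(b)=b^{t-1}G_0(b)+\sum_{r=1}^{n-1}b^{t-1-r}D_r,
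$$

so (A.3) gives $[G_{x^t}-G_{\hat x^t}]_b\le Cb^{(t-n)/2}V_n(b)$. Let $R_t$ be the mild function from Lemma C.1 at time $t$. Summing over $t$ proves the lemma with

$$
R=L^{-1}\sum_{t\ge n}b^{s(t-n)/2}R_t.
$$

This function is mild because $\sum_{k\ge0}b^{sk/2}\le C_sL$. ∎

### Proof of Lemma C.3

For summable constants $a_j$, we claim that $E|\sum_ja_jD_{-j}|^p\le C\sum_j|a_j|^p$. For $p\le1$ this is subadditivity.

For $p>1$, put $\mu=EX_t$ and $e_t=X_t-E(X_t\mid\mathcal G_{t-1})$. The identity $\mu=E\phi_{0,t}+\mu\sum_{j\ge1}E\phi_{j,t}$ shows that $\sum_{j\ge1}E\phi_{j,t}<1$. Inverting $X_t-\mu=\sum_{j\ge1}(E\phi_{j,t})(X_{t-j}-\mu)+e_t$ gives

$$
X_t-\mu=\sum_{j\ge0}(EZ_j)\,e_{t-j},\qquad\sum_{j\ge0}EZ_j<\infty. \tag{C.4}
$$

Apply the Minkowski and von Bahr–Esseen inequalities to $X-\mu$ and $X^*-\mu$ to obtain the claim. Taking $a_j=b^j$ and $a_j=jb^{j-1}/L$ proves the first assertion.

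For $r\ge1$, solving the recursion for $D_r$ gives

$$
D_r=\sum_{t=1}^rZ_{r,t}\,\phi_{t,t}\,G_0(\beta_1(U_t)).
$$

The variables $Z_{r,t}$, $U_t$ and the function $G_0$ are independent. By the first assertion and (A.1),

$$
E|\phi_{t,t}G_0(\beta_1(U_t))|^s\le C\int_0^1A^sL^{s/p}b^{st}d\tau=t^{s/p-g(s)+o(1)}.
$$

Since $s<p\le\kappa$, Theorem 2.1(ii) applies. For $1<\gamma<g(s)/(s\vee1)$, we get

$$
N_s(D_r)\le Cr^{s/\{p(s\vee1)\}}\sum_{t=1}^r(r-t+1)^{-\gamma}t^{-\gamma}.
$$

The second assertion follows from (A.2). ∎

### Proof of Lemma C.4

Extend both sequences by common innovations $U_t$, $t\ge1$, independent of the two pasts. The ordering $X^{(1)}\ge X^{(0)}$ persists.

In a tail with $\delta_\pm=\delta$, let $\mathcal T_n=\{\tau:n^{-1/\delta}\le v\le2n^{-1/\delta}\}$, and put $a_n=\max_{\mathcal T_n}A$. For large $n$, on $\mathcal T_n$,

$$
|\omega|\asymp|\alpha_1|\asymp a_n,\qquad b^{3n}\ge c,\qquad b\le b_n:=1-c/n.
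$$

Put $\Sigma=\sum_{r=n}^{2n}X_r$, and fix $t\in[n,2n]$. Let $X^\circ$ be the solution with $U_t$ replaced by $1/2$. Then $X^\circ\le X$, and $X_r=X_r^\circ+Z_{r,t}X_t$ for $r\ge t$. Hence $\Sigma\le C_1a_nM_t$ on $\{U_t\in\mathcal T_n\}$, where

$$
M_t=\sum_{r=n}^{2n}X_r^\circ+\Big(1+\sum_{j\ge0}b_n^jX_{t-1-j}\Big)\sum_{r\ge t}Z_{r,t}.
$$

The variable $M_t$ does not depend on $U_t$. Under the i.i.d. law, subadditivity, independence and Theorem 2.1(ii) give $EM_t^p\le Cn$. The Markov and Cauchy–Schwarz inequalities then give

$$
P(M_t^{(1)}>Kn^{1/p})\le CK^{-p/2}. \tag{C.5}
$$

Let $\mathcal E$ be the event in the hypothesis, intersected with $\{\lambda_i(U^{(i)})\le K\text{ for }i=0,1\}$. The second moment bounds give $P(\mathcal E)\ge1/2-16/K$.

Let $B_t$ be the event that $\mathcal E$ occurs, that $M_t^{(1)}\le Kn^{1/p}$, and that $t$ is the only date in $[n,2n]$ whose innovation lies in $\mathcal T_n$. These events are disjoint. The condition $U_t\in\mathcal T_n$ is independent of the other conditions defining $B_t$. For a sufficiently large fixed $K$ and all large $n$, (C.5) therefore gives

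$$
P(B_t)\ge n^{-1/\delta}\big(\tfrac12-16/K-CK^{-p/2}-n^{1-1/\delta}\big)\ge\tfrac14n^{-1/\delta}.
$$

Define $\Psi=1\wedge\{\Sigma/(C_1Ka_nn^{1/p})\}$, a function of $(y_t)_{t\ge n}$. Always $\Psi^{(1)}\ge\Psi^{(0)}$. On $B_t$, neither truncation is active, and

$$
\Sigma^{(1)}-\Sigma^{(0)}\ge X_t^{(1)}-X_t^{(0)}\ge|\alpha_1(U_t)|\,\beta_1(U_t)^{3n}z\ge ca_nz.
$$

Summing over $t$ yields

$$
E\big[I(\mathcal E)(\Psi^{(1)}-\Psi^{(0)})\big]\ge cz\,n^{1-1/\delta-1/p}. \tag{C.6}
$$

The measures $P(\mathcal E,\,U^{(i)}\in\cdot)$ have densities $\tilde\lambda_i\in[0,K]$ and equal mass. Under the i.i.d. law, $\chi=E(\Psi\mid\mathcal G_0)$ is $\mathcal F_0$-measurable. The left side of (C.6) therefore equals

$$
E[(\tilde\lambda_1-\tilde\lambda_0)(\chi-E\chi)]
\le KE|\chi-E\chi|
=2K\operatorname{cov}\{I(\chi>E\chi),\Psi\}
\le2K\alpha(n),
$$

where the last step uses $0\le\Psi\le1$. ∎
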